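# A Sharp Threshold for the Identifiability of Attention Weights in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention weights are often read as explanations of a Transformer's output. This reading is doubtful if the head could have produced the same output with other weights. Uniqueness is known for short inputs, where the values map attention rows injectively to outputs. For longer inputs, Bhardwaj et al. (2021) proved that unnormalized weights are not unique and postulated that small keys make softmax weights more identifiable. We determine exactly when softmax weights are generically identifiable, in terms of the input length and the sizes of the keys, values and embeddings. Beyond the injective range, this happens if and only if the output has more coordinates than the attention matrix has degrees of freedom. In particular, values twice as large as keys suffice at every input length. For a head of the original Transformer, generic identifiability fails exactly at lengths 66 through 960. The theorem also covers several heads whose outputs are added.

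## 1 Introduction

A Transformer (Vaswani et al., 2017) represents each token by weighted averages of value vectors. It is natural to treat the weights as importance scores, although their explanatory value is disputed (Jain and Wallace, 2019). A basic requirement is *identifiability*: given the input and the values, the output should determine the weights.

Write $n,d,k,v$ for the input length and the sizes of the embedding, key and value vectors. Following Bhardwaj et al. (2021), who call these $d_s,d_e,d_k,d_v$, we divide a head into two phases:

- Phase 1 forms logits of rank at most $k$ from the input and applies softmax.
- Phase 2 multiplies the resulting weights by the values.

Brunner et al. (2020) analysed the second phase. For $n>v+1$ they constructed other stochastic matrices with the same output. Naim and Asher (2024) refined this null-space analysis and proposed a canonical representative of the alternatives. Neither work requires the alternatives to be obtainable from the first phase.

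Bhardwaj et al. (2021) added that requirement. They showed identifiability for $n\le v$, and unidentifiability of raw logits for $n>v$ (their Proposition 3.3). For softmax weights, they observed that randomly sampled alternatives violate the rank constraint. They postulated that decreasing $k$ improves identifiability, but proved neither uniqueness nor non-uniqueness in this range.

More recent work identifies the parameters of attention from the whole input-output function (Henry et al., 2025; Konda, 2026) or from chosen queries (Bhattamishra et al., 2026; Kim and Kim, 2026). Sarangi et al. (2026) use the finite witness theorem of Amir et al. (2023) to identify the function of a model with $q$ parameters from $2q+1$ generic sequences. They also give a design with fewer, structured sequences. These results allow unknown values, but they observe many outputs. Here there is one output, and all its rows share the same keys and values.

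We resolve the softmax case in three steps:

- The exponentials let us treat the weights as free variables when computing a generic Jacobian rank. The rank then comes from a matrix completion problem (§3.2.1, §3.2.2).
- When there is even one more equation than unknowns, a transcendence theorem of Ax (1971) excludes all alternatives, however distant (§3.2.3).
- When the two counts agree, we construct an open set of instances with a second solution (§3.2.4).

Our contributions are the following:

- We give a necessary and sufficient condition for generic identifiability, and the local dimension of the set of alternatives (Theorem 3.2).
- We show that a head is generically identifiable at every length exactly when $v>2k-k(k+1)/d$ (Corollary 4.1). This is a sharp form of the postulate of Bhardwaj et al.
- We classify their encoder variants, both from the output of each head and from the sum of the outputs (§5).

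## 2 Background

### 2.1 Generic Identifiability

Structural identifiability concerns uniqueness from exact observations (Bellman and Åström, 1970). We call a property *generic* if it holds for Lebesgue-almost every instance. Genericity is imposed only on the true instance. Its competitors are arbitrary, and may be large or rank deficient.

### 2.2 The Attention Sub-layer

Throughout, $n\ge2$, $d\ge3$, $1\le k<d$ and $1\le v\le d$. We write $[n]=\{1,\dots,n\}$. The input $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$. We consider $h\ge1$ heads whose outputs are added:

$$
Q_g=XW_g^Q,\qquad K_g=XW_g^K,\qquad V_g=XW_g^V,
$$

$$
A_g=\operatorname{softmax}(Q_gK_g^\top),\qquad H=\sum_{g=1}^hA_gV_g .
$$

Here $W_g^Q,W_g^K\in\mathbb R^{d\times k}$ and $W_g^V\in\mathbb R^{d\times v}$. The usual factor $k^{-1/2}$ is absorbed into $W_g^Q$. An *instance* is $\theta=(X,W^Q,W^K,W^V)$, where $W^V\in\mathbb R^{hd\times v}$ stacks the value matrices.

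The case $h=1$ is the problem of Bhardwaj et al. A subsequent output projection of rank $v$ loses no information, so we omit it. Concatenation followed by an invertible projection reveals every head's output, and is therefore also governed by $h=1$.

**Reduced logits.** Softmax ignores a constant added to a row. To remove this freedom, let $Y$ have rows $x_j-x_n$ for $j<n$, and put

$$
L_g=XW_g^Q(YW_g^K)^\top,\qquad L=[L_1,\dots,L_h],
$$

$$
\bar Y=\operatorname{diag}(Y,\dots,Y),\qquad U=\bar YW^V .
$$

Columns of $L$ and rows of $U$ are indexed by pairs $(g,j)\in[h]\times[n-1]$. Deleting the last column of each $A_g$ gives $P=\sigma(L)$, where

$$
\sigma(L)_{i,(g,j)}=\frac{\exp L_{i,(g,j)}}{1+\sum_{l<n}\exp L_{i,(g,l)}} .
$$

The map $\sigma$ is an analytic diffeomorphism onto an open set. Hence $A=(A_g)_g$, $P$ and $L$ determine one another. Moreover, $H=PU+\mathbf 1x_n\sum_gW_g^V$. With $X$ and $W^V$ fixed, observing $H$ is thus the same as observing $PU$.

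**Degrees of freedom.** Define

$$
r=\min(n,d),\quad s=\min(n-1,d),\quad \kappa=\min(k,s),\quad N=\kappa(r+s-\kappa).
$$

Call $X$ *regular* if $\operatorname{rank}X=r$ and $\operatorname{rank}Y=s$. Almost every $X$ is regular. Let $\mathcal R_X$ be the set of all $L$ obtainable from a regular $X$. In bases of the column spaces of $X$ and $Y$, each block $L_g$ is an arbitrary $r\times s$ matrix of rank at most $\kappa$.

Fixing the ranks of the blocks divides $\mathcal R_X$ into analytic manifolds. The top stratum $\mathcal R_X^\circ$, where all ranks equal $\kappa$, is open in $\mathcal R_X$ and has dimension $hN$. All other strata have smaller dimension.

## 3 Identifiability of Softmax Attention

**Definition 3.1.** The *solution set* of an instance consists of all weights $A'$ that are produced by some query and key matrices and give the output $H$, with $X$ and $W^V$ unchanged. The weights are *identifiable* if this set is $\{A\}$.

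In reduced coordinates, the solution set is

$$
\{L'\in\mathcal R_X:\ \sigma(L')U=\sigma(L)U\}. \tag{1}
$$

**Theorem 3.2.** *The attention weights are identifiable for almost every instance if and only if*

$$
v\ge hs\qquad\text{or}\qquad nv>hN .
$$

*More precisely:*

- **(a)** *If $v\ge hs$, they are generically identifiable.*
- **(b)** *If $v<hs$ and $nv>hN$, they are generically identifiable.*
- **(c)** *If $v<hs$ and $nv<hN$, then generically the solution set near $A$ is an analytic manifold of dimension $hN-nv$.*
- **(d)** *If $v<hs$ and $nv=hN$, then $A$ is generically isolated in the solution set, but it is unidentifiable on a nonempty open set of instances.*

*When $n\le d$, these statements also hold for each fixed $X$ of rank $n$, with genericity and openness referring to the projection matrices alone.*

Part (a) is the familiar injective range. The new content is in (b)–(d).

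The last assertion follows from the others. If $X$ has rank $n$, every choice of queries and keys is obtainable, so the solution set depends only on $(Q_g,K_g,V_g)_g$. For each such $X$, this tuple is a surjective linear function of the projection matrices. By Fubini's theorem the conclusions hold for some such $X$, and hence for all.

### 3.1 "A" is Identifiable for $v\ge hs$

We use the classical fact that moments determine a member of an exponential family (see Birch, 1963).

**Lemma 3.3.** *If $L,L'\in\mathcal R_X$ and $(\sigma(L')-\sigma(L))\bar Y=0$, then $L'=L$.*

*Proof.* The rows of $L'-L$ lie in the row space of $\bar Y^\top$. Hence $\langle\sigma(L')-\sigma(L),L'-L\rangle=0$. But $\sigma$ is the gradient of the strictly convex function $\sum_{i,g}\log(1+\sum_j\exp L_{i,(g,j)})$, so this inner product is positive unless $L'=L$. ∎

If $v\ge hs$, then generically $U=\bar YW^V$ has the same column space as $\bar Y$. The lemma applies to every solution of (1), which proves (a).

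### 3.2 Identifiability when $v<hs$

First suppose $k\ge s$. Since $k<d$, this forces $s=n-1$, $r=n$ and $N=ns$, so we are in case (c). Every $L$ is obtainable, and $U$ generically has rank $v$. The solution set is then an open subset of the affine space $\{P':P'U=PU\}$. Its dimension is $n(hs-v)=hN-nv$, as claimed. This is the situation analysed by Brunner et al. (2020).

For the rest of §3 we assume

$$
k<s,\qquad v<hs,\qquad\text{so that}\quad N=kr+k(s-k).
$$

Let $\mathcal M$ be the set of triples $(X,L,W^V)$ with $X$ regular and $L\in\mathcal R_X^\circ$. It is an analytic manifold with rational charts: choose bases among the columns of $X$ and $Y$, and use the usual charts for matrices of rank $k$. An open set of instances of full measure maps onto $\mathcal M$ by a submersion. We may therefore check genericity on either space.

Two linear maps describe the derivative of the output. The first is the derivative of $L$ with respect to the query and key matrices:

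$$
\Psi(\dot W^Q,\dot W^K)=\Big[X\big(\dot W_g^Q(W_g^K)^\top+W_g^Q(\dot W_g^K)^\top\big)Y^\top\Big]_{g\in[h]} .
$$

At points of $\mathcal M$, its image is the tangent space $\mathcal T$ to $\mathcal R_X^\circ$, of dimension $hN$.

The second is the derivative $J$ of $L\mapsto\sigma(L)U$. Write $z_{ig}$ and $p_{ig}$ for the $g$th blocks of row $i$ of $Z$ and $P$. Then

$$
(JZ)_i=\sum_g z_{ig}\,C(p_{ig})\,YW_g^V,\qquad C(p)=\operatorname{diag}(p)-p^\top p. \tag{2}
$$

Formula (2) makes sense for any real matrix $P$. The entries of $J$ and $\Psi$ are polynomials in $(\theta,P)$.

#### 3.2.1 Attention Weights as Free Variables

Although $P$ is a function of $\theta$, it satisfies no polynomial relation with $\theta$.

**Lemma 3.4.** *Let $f(\eta)$ be a matrix of real polynomials with $h(n-1)$ columns. Suppose no nontrivial rational linear combination of its entries is constant. If $R(\eta,P)$ is a nonzero polynomial, then $R(\eta,\sigma(f(\eta)))\ne0$ for almost every $\eta$.*

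*Proof.* The map $\sigma$ is the entrywise exponential followed by a rational map with open image. After clearing positive denominators, the function in question becomes a nonempty finite sum

$$
\sum_a c_a(\eta)\,e^{\langle a,f(\eta)\rangle}.
$$

Here the $a$ are distinct integer matrices and the $c_a$ are nonzero polynomials. Restrict to a line on which no $c_a$ vanishes identically and no difference of two exponents is constant. A generic line has these properties. As its parameter tends to $+\infty$, one exponent exceeds all others by an amount growing at least linearly, so its term dominates. The sum is therefore a nonzero analytic function, and its zero set is null. ∎

The lemma applies to $f=L(\theta)$. Indeed, set $W_g^Q(W_g^K)^\top=e_1e_2^\top$ for one head and zero for the others. The entries of that block become

$$
x_{i1}(x_{j2}-x_{n2}),\qquad i\in[n],\ j<n, \tag{3}
$$

which are linearly independent modulo constants.

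Applying the lemma to minors gives the following rule. *To bound a generic rank from below, it suffices to exhibit one pair $(\theta,P)$ attaining the bound, with $P$ chosen freely.*

#### 3.2.2 Nearby Alternatives

We choose $P$ sparse, so that $J$ reads selected entries of its argument. The question then becomes the tangent-space test for low-rank matrix completion (Singer and Cucuringu, 2010; Király et al., 2015).

**Sparse test points.** Take a regular $X$ in which any $k$ rows are independent. Let $B\subseteq[n-1]$ index $s$ independent rows of $Y$, let $B_0\subset B$ have size $k$, and put $\mathcal C=[h]\times B$. Choose the projections so that:

- the rows of $YW_g^K$ indexed by $B_0$ form the identity matrix, and those indexed by $B\setminus B_0$ vanish;
- any $k$ rows of $Q_g$ are independent;
- any $v$ rows of $U$ indexed by $\mathcal C$ are independent.

The first and third choices are possible because the rows in question can be prescribed freely. The second holds for generic $W_g^Q$.

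Call a column $c=(g,j)\in\mathcal C$ *long* if $j\in B_0$, and *short* otherwise. The rows of $Y\dot W_g^K$ indexed by $B$ are arbitrary. Hence the formula for $\Psi$ shows that the restriction of $\mathcal T$ to the columns in $\mathcal C$ is the product $\prod_{c\in\mathcal C}S_c$, where

$$
S_c=\begin{cases}\operatorname{col}X&\text{if $c$ is long},\\ \operatorname{col}Q_g&\text{if $c$ is short}.\end{cases}
$$

These spaces have dimensions $r$ and $k$ respectively, and $\sum_c\dim S_c=hN$.

A *pattern* is a set $\Omega\subseteq[n]\times\mathcal C$ with at most $v$ cells in each row. Write $\Omega_c$ for its set of rows in column $c$. Any column sizes $0\le n_c\le n$ with $\sum_cn_c\le nv$ are realized by a pattern: go through the columns one at a time and assign their cells to the rows in a continuing cyclic order.

Set $P=1/n$ on $\Omega$ and $P=0$ elsewhere. Each $C(p_{ig})$ vanishes outside the square block indexed by the support of $p_{ig}$. On that block it equals $n^{-1}I-n^{-2}\mathbf 1\mathbf 1^\top$, which is invertible because the block has size less than $n$. The rows of $U$ selected by any row of $\Omega$ are independent. Thus (2) gives

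$$
\ker J=\{Z:Z|_\Omega=0\},\qquad \operatorname{rank}(J\Psi)=\sum_{c\in\mathcal C}\dim\big(S_c|_{\Omega_c}\big). \tag{4}
$$

For global uniqueness we will need slightly more than injectivity on $\mathcal T$.

**Definition 3.5.** A point of $\mathcal M$ is *rigid* if, with $P=\sigma(L)$,

$$
\dim J(\mathcal T+\mathbb R\Gamma)=hN+1\qquad\text{for every nonzero }\Gamma\in\mathbb Q^{n\times h(n-1)} .
$$

**Proposition 3.6.** *Generically, $\dim J(\mathcal T)=\min(hN,nv)$. If $nv>hN$, almost every point of $\mathcal M$ is rigid.*

*Proof.* Choose $X$ so that any $r$ rows of $X$, and any $s$ rows of $Y$, are independent. Take a pattern with $|\Omega_c|\le\dim S_c$ and total size $\min(hN,nv)$. By (4), its test point has rank $\min(hN,nv)$. No larger rank is possible, so Lemma 3.4 proves the first claim.

Now let $nv>hN$, and fix a rational $\Gamma$ with a nonzero entry at $(i_0,c_0)$, where $c_0=(g_0,j_0)$. Since $k<s$, we can choose $B$ and $B_0$ with $j_0\in B\setminus B_0$. Take a pattern with

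$$
|\Omega_{c_0}|=k+1,\qquad i_0\in\Omega_{c_0},\qquad |\Omega_c|=\dim S_c\quad(c\ne c_0).
$$

It exists because $hN+1\le nv$ and we may start the cyclic assignment at $(i_0,c_0)$.

The $k+1$ rows of $X$ in $\Omega_{c_0}$ are independent, so the corresponding $(k+1)\times k$ block of $Q_{g_0}$ can be prescribed freely. For generic $W_{g_0}^Q$, its column space does not contain the nonzero vector $(\Gamma_{i,c_0})_{i\in\Omega_{c_0}}$. Then $\mathcal T|_\Omega$ has dimension $hN$ and does not contain $\Gamma|_\Omega$. By (4), the augmented matrix $[J\Psi\mid J\Gamma]$ has rank $hN+1$.

Lemma 3.4 transfers this to almost every instance. There are only countably many $\Gamma$, so the second claim follows. ∎

If $nv\le hN$, the output map on $\mathcal R_X^\circ$ is therefore generically a submersion at $L$. The implicit function theorem gives (c) and the first half of (d).

#### 3.2.3 Distant Alternatives

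An injective derivative does not exclude a second solution far away. To do so, we show that a second solution cannot move when the values move. The argument uses Ax's theorem (Appendix A.1) as in the theory of atypical intersections, where excess solutions of exponential equations force rational linear relations (Zilber, 2002; Kirby, 2009).

**Lemma 3.7.** *Let $(X,L^0,W^V)$ be rigid. Let $L(t)\in\mathcal R_X$ be analytic near $t=0$, with $L(0)=L^0$. Fix $\dot W$ and put $U(t)=\bar Y(W^V+t\dot W)$. If $\sigma(L(t))U(t)$ is polynomial in $t$, then $L(t)$ is constant near $0$.*

*Proof.* Let $E(t)$ be the entrywise exponential of $L(t)$. Let $\mathbb F$ be the field of meromorphic germs generated over $\mathbb R(t)$ by the entries of $L$ and $E$.

*Step 1: rigidity holds over $\mathbb F$.* In each $L_g(0)$ choose an invertible $k\times k$ submatrix, with rows $I$ and columns $I'$. Near $0$ the rank of $L_g(t)$ is $k$, so

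$$
L_g=(L_g)_{:,I'}\,\big((L_g)_{I,I'}\big)^{-1}(L_g)_{I,:}.
$$

Using the constant pseudoinverses $X^+$ and $Y^+$, set

$$
W_g^Q=X^+(L_g)_{:,I'}\big((L_g)_{I,I'}\big)^{-1},\qquad W_g^K=Y^+\big((L_g)_{I,:}\big)^\top .
$$

These matrices realize $L_g(t)$, have entries in $\mathbb F$, and are analytic at $0$. So $\Psi$ and $J$ along the curve are matrices over $\mathbb F$ that are analytic at $0$.

The rank of $\Psi$ is $hN$ for every small $t$, hence also over $\mathbb F$. For each nonzero rational $\Gamma$, some minor of $[J\Psi\mid J\Gamma]$ of order $hN+1$ is nonzero at $0$, hence nonzero in $\mathbb F$. Writing $\mathcal T_{\mathbb F}$ for the image of $\Psi$ over $\mathbb F$, we obtain

$$
\mathcal T_{\mathbb F}\cap\ker J=0,\qquad J\Gamma\notin J(\mathcal T_{\mathbb F}). \tag{5}
$$

*Step 2: derivations.* Let $\Lambda\subseteq\mathbb Q^{n\times h(n-1)}$ be the subspace cut out by all integer linear relations among the entries of $L(t)-L(0)$. Its dimension $\ell$ equals the dimension of the $\mathbb Q$-span of those entries. Ax's theorem, applied to a basis chosen among the entries, gives

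$$
\operatorname{trdeg}_{\mathbb R(t)}\mathbb F\ge\ell .
$$

Hence the $\mathbb F$-vector space $\mathcal D$ of derivations of $\mathbb F$ that vanish on $\mathbb R(t)$ has dimension at least $\ell$.

For $\delta\in\mathcal D$ define, entrywise,

$$
\alpha=\delta L,\qquad \beta=(\delta E)/E .
$$

Applying $\delta$ to the factorization of $L_g$ shows that $\alpha=\Psi(\delta W^Q,\delta W^K)\in\mathcal T_{\mathbb F}$. The quotient rule gives $\delta p_{ig}=\beta_{ig}C(p_{ig})$. Since $\delta$ annihilates both $U(t)$ and $\sigma(L(t))U(t)$, it follows that $J\beta=0$.

An integer relation $\sum_a m_a(L_a(t)-L_a(0))=0$ among the entries gives $\sum_am_a\alpha_a=0$. It also makes $\prod_aE_a^{m_a}$ constant, which gives $\sum_am_a\beta_a=0$. Thus $\alpha$ and $\beta$ both lie in $\Lambda\otimes\mathbb F$.

*Step 3: comparing dimensions.* Consider the $\mathbb F$-linear map

$$
\mathcal D\to\Lambda\otimes\mathbb F,\qquad\delta\mapsto\alpha-\beta .
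$$

If $\alpha=\beta$, then both lie in $\mathcal T_{\mathbb F}\cap\ker J=0$. In that case $\delta$ annihilates all generators of $\mathbb F$, so $\delta=0$. The map is therefore injective. Since $\dim\mathcal D\ge\ell$, it is surjective.

Consequently every $\Gamma\in\Lambda$ has the form $\alpha-\beta$, and $J\Gamma=J\alpha\in J(\mathcal T_{\mathbb F})$. By (5), $\Lambda=0$. Hence $\ell=0$ and $L(t)$ is constant. ∎

*Proof of Theorem 3.2(b).* The unidentifiable points form a definable subset of $\mathcal M$ (Appendix A.2). Suppose this subset is not null. Then it contains a nonempty open set $O$ on which there is an analytic choice of alternative $L'=\phi(X,L,W^V)$:

$$
L'\in\mathcal R_X,\qquad L'\ne L,\qquad\sigma(L')U=\sigma(L)U. \tag{6}
$$

Shrink $O$ so that the ranks of the blocks of $L'$ are constant and, by Proposition 3.6, $J$ is injective on $\mathcal T$ throughout $O$.

Fix $X$ and $W^V$, and differentiate the last equation of (6) with respect to $L$. The derivative of the right side is injective, so $L\mapsto L'$ is an immersion. Its target stratum has dimension at least $hN$ and must be $\mathcal R_X^\circ$. It follows that

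$$
(X,L,W^V)\longmapsto(X,L',W^V)
$$

is a local diffeomorphism from $O$ to $\mathcal M$. Its image is open, so by Proposition 3.6 we can fix a point of $O$ whose image $(X,L',W^V)$ is rigid.

For any $\dot W$, put $L'(t)=\phi(X,L,W^V+t\dot W)$. By (6),

$$
\sigma(L'(t))\,U(t)=\sigma(L)\,U(t),
$$

and the right side is affine in $t$. Lemma 3.7 shows that $L'(t)$ is constant. Comparing coefficients of $t$ gives $(\sigma(L')-\sigma(L))\bar Y\dot W=0$. Since $\dot W$ is arbitrary, Lemma 3.3 gives $L'=L$. This contradicts (6). ∎

#### 3.2.4 Alternatives on the Boundary

It remains to prove the second half of (d). We construct two solutions such that the output map is a submersion at one of them. The second solution then survives perturbation.

**Proposition 3.8.** *If $nv=hN$, the weights are unidentifiable on a nonempty open set of instances.*

*Proof.* Put $m=\lceil hk/v\rceil$. Since $(hs-v)v\ge hs-1\ge hk$ and $nv=hN\ge hk$, we have

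$$
m\le hs-v,\qquad m\le n,\qquad mv\ge hk. \tag{7}
$$

*Step 1: a family of collisions.* Require the last column $u$ of $X$ to vanish below row $m$. For $b_g\in\mathbb R^k$, replace $W_g^Q$ by $W_g^Q+e_db_g^\top$. The new reduced logits are

$$
L_g'=L_g+u\,(YW_g^Kb_g)^\top .
$$

They differ from $L_g$ only in the first $m$ rows.

Let $\eta$ consist of the free entries of $X$, the matrices $W^Q,W^K$, the vectors $b_g$, and an auxiliary matrix $W^0\in\mathbb R^{hd\times v}$. Let $P=\sigma(L)$, and let $P'$ consist of the first $m$ rows of $\sigma(L')$. Define

$$
\Delta=(P'-P_{[m],:})\bar Y,\qquad
W^V=\Big(\det(\Delta\Delta^\top)I-\Delta^\top\operatorname{adj}(\Delta\Delta^\top)\Delta\Big)W^0. \tag{8}
$$

Then $\Delta W^V=0$, so $L$ and $L'$ give the same output.

With (8) substituted, the matrix $J\Psi$ at $L$ is polynomial in $(\eta,P,P')$. We claim that Lemma 3.4 applies to $L$ stacked with the first $m$ rows of $L'$. It is equivalent to check independence for the entries of $L$ and of those rows of $L'-L$.

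In a putative relation, set all $b_g=0$. The coefficients of $L$ vanish by (3), which uses only the first two columns of $X$. These columns are free because $d\ge3$. Next set $W_g^Kb_g=e_1$ for one head and zero for the others. The remaining entries become $x_{id}(x_{j1}-x_{n1})$ for $i\le m$ and $j<n$, and these are independent. This proves the claim, so we may choose both $P$ and $P'$ freely in a test point.

*Step 2: a suitable pattern.* Take a pattern with $|\Omega_c|=\dim S_c$ for every $c$. It has $hN=nv$ cells, hence exactly $v$ in each row. We modify it so that every long column meets the first $m$ rows.

Suppose a long column $c$ misses them. These rows contain $mv\ge hk$ cells, and there are $hk$ long columns. So some cell $(i,c')$ with $i\le m$ lies either in a short column or in a long column that meets these rows at least twice. Since $|\Omega_c|\ge|\Omega_{c'}|$ and $i\in\Omega_{c'}\setminus\Omega_c$, there is $i'\in\Omega_c\setminus\Omega_{c'}$.

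Replace $(i,c'),(i',c)$ by $(i,c),(i',c')$. All row and column sizes are preserved, and one more long column meets the first $m$ rows. Repeating this gives the desired pattern.

*Step 3: a test point of full rank.* A generic $X$ of the restricted form has three properties:

- any $k$ rows are independent, because $k\le d-1$;
- any $r$ rows that include one of the first $m$ are independent, because that row is unrestricted and $r-1\le d-1$;
- the first $s$ rows of $Y$ are independent, as the example $x_n=0$, $x_1=e_d^\top$, $x_j=e_{j-1}^\top$ for $2\le j\le s$ shows.

In particular, $X$ is regular. Build the sparse test point of §3.2.2 with this $X$, with $B=[s]$, and with the pattern of Step 2. Let $W^0$ be its value matrix. By (4), its rank is $hN$.

The row space of $\bar Y$ has dimension $hs$. By (7), it contains $m$ independent vectors that annihilate $W^0$. Choose $P'$ so that they are the rows of $\Delta$. Then (8) makes $W^V$ a nonzero multiple of $W^0$, and $\operatorname{rank}(J\Psi)=hN=nv$.

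*Step 4: perturbation.* By Lemma 3.4, almost every $\eta$ gives an actual collision at which $J\Psi$ is surjective. Almost every $\eta$ also has $L'\ne L$. Fix such an $\eta$, and let $\theta$ and $\theta'$ be the two instances. They share $X$ and $W^V$.

Let $\tilde\theta$ be any instance close to $\theta'$, with no restriction on its input. By the implicit function theorem at $\theta$, some query and key matrices close to those of $\theta$ reproduce the output of $\tilde\theta$, using the input and values of $\tilde\theta$. Their reduced logits are close to $L$, while those of $\tilde\theta$ are close to $L'$. So every instance near $\theta'$ is unidentifiable. ∎

This completes the proof of Theorem 3.2.

## 4 Designs for Identifiability

The theorem tells us which architectures need no limit on the input length.

**Corollary 4.1.** *The weights are generically identifiable at every length $n\ge2$ if and only if*

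$$
v>h\Big(2k-\frac{k(k+1)}{d}\Big). \tag{9}
$$

*In particular, $v\ge2hk$ suffices.*

*Proof.* We have

$$
\frac Nn=\begin{cases}n-1,&n\le k+1,\\ 2k-k(k+1)/n,&k+1\le n\le d,\\ k(2d-k)/n,&n>d.\end{cases}
$$

This increases up to $n=d$ and decreases from $n=d+1$ on. Its value at $d$ exceeds its value at $d+1$ by $k(d-k-1)/(d(d+1))\ge0$. Thus (9) gives $nv>hN$ for all $n$.

Conversely, suppose (9) fails. If $v<h(d-1)$, then $n=d$ falls under (c) or (d). Otherwise, note that the right side of (9) is at most $h(d-1)$, with equality only for $k=d-1$. Hence $k=d-1$ and $v=h(d-1)$, and $n=d+1$ falls under (d). ∎

We apply this to the two remedies proposed by Bhardwaj et al. (2021).

**Smaller keys.** For a single head, $k\le v/2$ gives generic identifiability at all lengths, whatever the embedding size. By (9), the factor two cannot be lowered uniformly in $d$. For $d=512$ and $v=64$, the exact condition is $k(1023-k)<32768$, that is, $k\le33$.

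**Added heads.** Their second remedy sets $v=d$ and adds the heads. Each head is then generically identifiable from its own output by (a). However, only the sum is passed on. If $h$ divides $d$, the conditions for the sum are $d/h\ge s$ or $nd/h>N$. These are exactly the conditions for a single head with value size $d/h$. Measured at the output of the sub-layer, addition and concatenation are therefore generically identifiable at the same lengths.

## 5 Results and Discussion

Table 1 evaluates Theorem 3.2 for the configurations of Bhardwaj et al.

| Key size $k$ | Generically identifiable | Continuum of alternatives | Boundary case |
|---|---|---|---|
| 1, 2, 4, 8, 16, 32 | all $n$ | none | none |
| 64 | $n\le65$ or $n\ge961$ | $66\le n\le959$ | $n=960$ |
| 128 | $n\le65$ or $n\ge1793$ | $66\le n\le1791$ | $n=1792$ |
| 256 | $n\le65$ or $n\ge3073$ | $66\le n\le3071$ | $n=3072$ |

*Table 1: Identifiability for $d=512$. The entries apply both to one head with $v=64$ and to the sum of eight heads with $v=512$.*

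Identifiability returns for long inputs because $N$ stops growing once $n>d$, while each token supplies $v$ more equations. For $n>d$, regular $X$ and $Y$ have full column rank. Whenever the weights are identifiable in this range, one input-output pair and the value matrices also determine every product $W_g^Q(W_g^K)^\top$.

The theorem also clarifies the sampling experiment of Bhardwaj et al., which used $k=v=64$ and $66\le n\le128$ and found no obtainable alternative. Their candidates were drawn from a space of dimension $n(n-65)$. Obtainable alternatives do generically exist, but near $A$ they form a submanifold of dimension only $64(n-65)$, which random sampling misses.

Genericity is compatible with a discrete vocabulary. In the first layer, $X$ is the sum of token embeddings and learned positional vectors, and there are countably many sentences. For any fixed token embeddings, conclusions (a)–(c) therefore hold for all sentences at once, for almost every choice of positional vectors and projections.

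Exceptional instances cannot be ruled out in (b). Take $h=1$, $v+1<n\le d$, an input of rank $n$, and equal queries. All rows of $A$ then equal one positive probability vector $a$. There are other positive probability vectors $a'$ with $a'V=aV$, and each $\mathbf 1a'$ is obtainable from logits of rank one.

Our results concern exact outputs of unmasked attention. They do not bound the conditioning of the recovery problem, and they do not show that training avoids the exceptional set.

## 6 Conclusion

We characterized generic identifiability of softmax attention weights under the constraint imposed by queries and keys. Outside the injective range it holds exactly when $nv>hN$, and the inequality must be strict. Raw logits admit alternatives even for the smallest keys, whereas softmax weights are generically unique at every length once a head's values are twice as large as its keys. Causal masks and quantitative stability remain open directions.

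## A Background on Exponential Equations

### A.1 Transcendence and Derivations

**Ax's theorem (Ax, 1971).** If $y_1,\dots,y_\ell\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then

$$
\operatorname{trdeg}_{\mathbb C(t)}\mathbb C\big(t,y_1,\dots,y_\ell,e^{y_1},\dots,e^{y_\ell}\big)\ge\ell .
$$

For real series the same bound holds with $\mathbb R$ in place of $\mathbb C$. Indeed, a transcendence basis can be chosen among the generators, and it remains algebraically independent over the smaller field.

We also use a standard fact about fields. If $\mathbb F/\mathbb F_0$ is a finitely generated extension in characteristic zero, the derivations $\mathbb F\to\mathbb F$ vanishing on $\mathbb F_0$ form an $\mathbb F$-vector space of dimension $\operatorname{trdeg}_{\mathbb F_0}\mathbb F$. Such derivations need not satisfy $\delta e^y=e^y\delta y$, which is why $\alpha$ and $\beta$ can differ in Lemma 3.7.

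### A.2 Definable Sets

A subset of Euclidean space is *definable* if it is described by a first-order formula over the reals using real constants, $+$, $\times$, $<$ and $\exp$. A map is definable if its graph is. This structure is o-minimal (Wilkie, 1996). We use three facts, in the rational charts of $\mathcal M$:

1. A definable set is either null or has nonempty interior (cell decomposition; van den Dries, 1998, Chapter 3).
2. A definable family of nonempty sets has a definable choice function (van den Dries, 1998, Chapter 6).
3. A definable map on a nonempty open set is analytic on some nonempty open subset (analytic cell decomposition; van den Dries and Miller, 1994).
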